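\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dv}{div}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Vanishing Capillarity and Optimal Well Placement\\
for a Planar Steady State Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the vanishing capillarity limit of the steady dead oil system in
a planar reservoir driven by pressures prescribed at the wells and on the
boundary. The fractional flow is strictly increasing, the mobility ratio is
arbitrary, and the permeability is only measurable and uniformly elliptic.
For Lipschitz data of any size, all weak solutions converge strongly to the
same limit: the pressure is that of a single fluid, and the saturation is
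carried along its streamlines. The convergence is uniform with respect to the
permeability. For smooth nondegenerate coefficients and constant data at
distinct pressures, we obtain the rate for the pressure up to a logarithm.
As a consequence, optimal well sites accumulate at solutions of an explicit
single-phase problem. The convergence theorem fails in three dimensions for a
suitable measurable permeability.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

This paper deals with the limit $\ep\to0$ in the steady dead oil isotherm problem
\begin{equation}
\label{P}
\begin{cases}
-\ep\dv\left(K\nabla\varphi(u)\right)=\dv\left(g(u)K\nabla p\right)
& \text{ in }\Omega,\\
-\dv\left(d(u)K\nabla p\right)=0 & \text{ in }\Omega,\\
u=u_b,\quad p=p_b & \text{ on }\Gamma_D,\\
K\nabla\varphi(u)\cdot n=K\nabla p\cdot n=0 & \text{ on }\Gamma_N,
\end{cases}
\end{equation}
posed in a bounded domain $\Omega\subset\mathbb{R}^2$. The unknowns are the oil
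saturation $u\in[0,1]$ and the global pressure $p$ of an incompressible
two-phase flow. The matrix $K(x)$ is the permeability of the rock, $g$ is the
mobility of oil, $d$ is the total mobility, and $\varphi$ accounts for
capillarity \cite{AKM,CJ,GM}. Wells are holes in $\Omega$. The number $\ep$
compares the capillary pressure with the pressure applied by the pumps, so
that high-pressure injection corresponds to small $\ep$.

Sidi Ammi, Malinowska and Torres \cite{SMT} studied the steady system in order
to decide where wells should be drilled. They take $K=I$, $\ep=1$, zero
Dirichlet data, and a distributed control in the pressure equation. We put the
wells into the boundary conditions instead, because with zero data the oil
does not move. Indeed, if $g>0$, $G'=\varphi'/g$ and $G(0)=0$, their first
equation reads $\dv(g(u)\nabla(p+G(u)))=0$ and forces $p+G(u)=0$. We keep their
tracking terms and consider
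\begin{equation}
\label{eq:cf}
J(u,p,a)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2+\Psi(a,Q,Q^o).
\end{equation}
Here the design $a$ lists the sites and the operating conditions of the wells,
$Q$ and $Q^o$ are their total and oil flow rates, and $\Psi$ is an economic
cost. To minimize \eqref{eq:cf} at high pressure one has to know what the
solutions of \eqref{P} look like.

There is a simple formal answer. If $\ep=0$ and $(g/d)'\ne0$, a smooth solution
satisfies $K\nabla p\cdot\nabla u=0$, and hence $\dv(K\nabla p)=0$. Thus $p$ is
the pressure $h$ of a single fluid, and $u$ is constant on its streamlines.
Reasoning of this kind underlies the viscous limit of steady-state upscaling in
reservoir engineering \cite{EA,PS}. It is not clear, however, that solutions
with $\ep>0$ behave in this way. The energy estimate gives no compactness for
$u$, so ever thinner fingers are not excluded. Moreover, capillary mixing acts
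as a source in the equation for $\dv(K\nabla p)$, and the energy estimate only
bounds this source in $L^1$.

For $\ep>0$, two-phase flow has a well developed theory \cite{AKM,CJ,GM,KS}.
When $d$ is constant the pressure decouples, and the limit $\ep\to0$ concerns a
scalar equation with a given velocity, a subject that goes back to Levinson
\cite{Lev}. For variable $d$ in several dimensions, the existence results
without capillarity that we know of are for the evolution problem, and they
either generalize the notion of solution \cite{LP} or modify Darcy's law
\cite{CN}. Transport by a fixed planar divergence-free field is analysed through
the level sets of the stream function in \cite{ABC}. Planarity alone does not
prevent mixing from surviving the limit of zero diffusion \cite{JS}. To our
knowledge, the limit in the coupled system \eqref{P} has not been identified before.

We prove four results. Firstly, if $g/d$ is strictly increasing and $p_b$ is not
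constant, every weak solution is close to the formal one for small $\ep$
(Theorem~\ref{thm:main}). The data are Lipschitz but need not be small, the
diffusion may degenerate, and uniqueness for $\ep>0$ is not needed. The error
depends on $K$ only through its ellipticity constants, so the limit commutes
with homogenization. Secondly, for smooth nondegenerate coefficients and
constant well data as in (H3) below, the pressure error is
$O(\sqrt{\ep\log(1/\ep)})$ in $H^1$, and the power $1/2$ is optimal
(Theorem~\ref{thm:rate}). Thirdly, the convergence fails in dimension three
for a suitable measurable $K$ (Theorem~\ref{thm:3d}). Finally, the minimization
of \eqref{eq:cf} over a compact set of designs reduces, as $\ep\to0$, to a
single-phase problem (Theorem~\ref{thm:wells}).

Our method uses the pressure and the stream function as coordinates, as
Boussinesq did for convection in a potential flow \cite{Bou}. These two
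functions are known to form a quasiregular map for any measurable conductivity
\cite{AM,AIM}. The point here is that this property is uniform in $\ep$ and
passes to weak limits. The weak limit therefore has streamlines before anything
is known about the saturation. Test functions built from the stream function of
the solution itself then localize an entropy inequality to thin tubes around
these streamlines.

Section~\ref{sec:pre} contains the hypotheses and the results that we quote.
Existence and streamlines are treated in Section~\ref{sec:str}, the limit
$\ep\to0$ in Section~\ref{sec:lim}, and the placement of wells in
Section~\ref{sec:wells}. Section~\ref{sec:con} concludes.

%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}
\label{sec:pre}

Let $\Omega\subset\mathbb{R}^2$ be a bounded connected Lipschitz domain. The set
$\Gamma_N$ is a finite, possibly empty, union of closed arcs and components of
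$\partial\Omega$, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$ is not empty.
We fix $\Lambda\ge1$ and take $\ep\le1$. Hypotheses (H1) and (H2) are always in
force, while (H3) is used only in Section~\ref{sec:rate}.
\begin{description}
\item[(H1)] The functions $g,d$ are continuous on $[0,1]$, $d>0$, and the
fractional flow $\nu=g/d$ is strictly increasing. The function $\varphi$ is
Lipschitz and strictly increasing on $[0,1]$.

\item[(H2)] The matrix $K$ is symmetric and measurable, with
$\Lambda^{-1}I\le K\le\Lambda I$. The functions $u_b,p_b$ have norm at most
$\Lambda$ in $W^{1,\infty}(\Omega)$, $0\le u_b\le1$, and
$\sup_{\Gamma_D}p_b-\inf_{\Gamma_D}p_b\ge\Lambda^{-1}$.

\item[(H3)] $\varphi,g,d\in C^2[0,1]$ and $\varphi',\nu'>0$ on $[0,1]$. The set
$\Gamma_D$ is a union of components $\Gamma_i$ of $\partial\Omega$, on which
$u_b=U_i$ and $p_b=P_i$ are constant. If $P_i=P_j$, then $U_i=U_j$.
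\end{description}

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $H^1_D$ for the
functions in $H^1(\Omega)$ that vanish on $\Gamma_D$. Integrals are over
$\Omega$ unless indicated. Positive constants $c,C$ may change from line to
line. They do not depend on $\ep$, and depend on $K$ only through $\Lambda$. Put
\[
w=\varphi(u),\qquad v=-d(u)K\nabla p,\qquad N=\nu\circ\varphi^{-1},
\]
and let $\mathcal N$ be a primitive of $N$. For $\ep>0$, a \emph{weak solution}
of \eqref{P} is a pair with $0\le u\le1$, $w-\varphi(u_b)\in H^1_D$,
$p-p_b\in H^1_D$, and
\begin{align}
\ep\int K\nabla w\cdot\nabla\zeta&=\int N(w)\,v\cdot\nabla\zeta,\label{eq:w1}\\
\int v\cdot\nabla\zeta&=0\label{eq:w2}
\end{align}
for all $\zeta\in H^1_D$. The \emph{single-phase pressure} $h\in p_b+H^1_D$ is
defined by $\int K\nabla h\cdot\nabla\zeta=0$ for all $\zeta\in H^1_D$.

We rely on four known results.

\begin{lemma}[\cite{Gro,Mey}]
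\label{lem:mey}
There are $q>2$ and $C$, depending only on $\Omega$, $\Gamma_D$ and the
ellipticity constants of the measurable symmetric matrix $A$, with the following
property. If $p\in p_b+H^1_D$ and $\int A\nabla p\cdot\nabla\zeta=0$ for all
$\zeta\in H^1_D$, then $\|p\|_{W^{1,q}}\le C\|p_b\|_{W^{1,q}}$.
\end{lemma}

\begin{lemma}[\cite{AIM}]
\label{lem:qc}
Let $\mu$ be measurable on $\mathbb{C}$ with $|\mu|\le k_0<1$. There is a unique
quasiconformal homeomorphism $\chi$ of $\mathbb{C}$ that fixes $0$ and $1$ and
solves $\chi_{\bar z}=\mu\chi_z$. Every $W^{1,2}_{\rm loc}$ solution of this
equation on an open set is a holomorphic function of $\chi$. The maps
$\chi^{\pm1}$ preserve null sets and finiteness of the Dirichlet integral, and
obey the chain rule and the change of variables formula. For fixed $k_0$ they
form a compact family for locally uniform convergence, with Jacobians bounded in
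$L^r_{\rm loc}$ for some $r>1$.
\end{lemma}

\begin{lemma}[\cite{BW}]
\label{lem:bw}
For $q>2$, $0<\delta\le1/2$ and $\zeta\in W^{1,q}(\Omega)$,
\[
\|\zeta\|_\infty\le C\sqrt{\log(1/\delta)}\,\|\zeta\|_{H^1}
+C\delta\|\zeta\|_{W^{1,q}}.
\]
\end{lemma}

\begin{lemma}[\cite{ACM}; see also \cite{BDL}]
\label{lem:mix}
There are a nonconstant smooth $\vartheta_0:[0,1]^2\to[0,1]$ and a bounded field
$\beta(y,t)$, $y\in[0,1]^2$, $1\le t<2$, with the following properties. The field
is divergence free, tangent to the boundary, and Lipschitz in $y$ locally
uniformly in $t\in[1,2)$. The solution of
$\partial_t\vartheta+\beta\cdot\nabla\vartheta=0$,
$\vartheta(\cdot,1)=\vartheta_0$, converges weakly to the constant
$\int\vartheta_0\,dy$ as $t\to2$.
\end{lemma}

In these references the $n$th mixing stage takes unit time and has velocity
$O(5^{-n})$. Running it in time $2^{-n}$ gives Lemma~\ref{lem:mix}, which we need
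only for the counterexample.

%%%%%%%%%%%%%%%%%%%%%%

\section{Existence of Solutions and Streamlines}
\label{sec:str}

\subsection{Existence and an Entropy Inequality}

Existence follows from Schauder's theorem in the usual way. The boundary
condition will be retained through one-sided entropies, in the spirit of
\cite{Car}. For $k\in[0,1]$ set
\[
E_k(u)=\int_{\varphi(k)}^{\varphi(u)}\bigl(\nu(u)-N(\xi)\bigr)\,d\xi,
\qquad E_k^\pm(u)=E_k(u)\,1_{\{\pm(u-k)>0\}}.
\]
By (H1), $E_k$ is continuous, and $E_k(u)>0$ for $u\ne k$.

\begin{lemma}
\label{lem:ex}
For $\ep>0$ there exists a weak solution. Every weak solution satisfies
$\ep\|\nabla w\|_2^2\le C$. Moreover, let $z_+=\max(w-\varphi(k),0)$ and
$z_-=\min(w-\varphi(k),0)$. If
\begin{equation}
\label{eq:om}
\omega\in H^1(\Omega)\cap C(\overline\Omega),\qquad
\omega=0\ \text{ on }\ \Gamma_D\cap\{\pm(u_b-k)>0\},
\end{equation}
then
\begin{equation}
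\label{eq:id}
\ep\int K\nabla(\omega z_\pm)\cdot\nabla(\omega z_\pm)
-\int E_k^\pm(u)\,v\cdot\nabla(\omega^2)
=\ep\int z_\pm^2\,K\nabla\omega\cdot\nabla\omega.
\end{equation}
These statements hold in any dimension.
\end{lemma}

\begin{proof}
Given $\bar w\in L^2(\Omega)$, truncate it to $[\varphi(0),\varphi(1)]$ and apply
$\varphi^{-1}$ to obtain $u$. Solve \eqref{eq:w2} for $p$, and then solve
\eqref{eq:w1} for $w$ with $\nu(u)$ in place of $N(w)$. The map $\bar w\mapsto w$
is continuous in $L^2$ and its range is bounded in $H^1$, so it has a fixed
point. Test its equation with $(w-\varphi(1))^+$ and $(\varphi(0)-w)^+$. The
right-hand side vanishes by \eqref{eq:w2}, whence $\varphi(0)\le w\le\varphi(1)$.

Let $w_b=\varphi(u_b)$. Test \eqref{eq:w1} with $w-w_b$ and \eqref{eq:w2} with
$\mathcal N(w)-\mathcal N(w_b)$. This gives
\[
\ep\int K\nabla w\cdot\nabla(w-w_b)=\int\bigl(N(w_b)-N(w)\bigr)v\cdot\nabla w_b\le C,
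\]
and the energy bound follows.

Finally, put $Z=\int_{\varphi(k)}^{\varphi(k)+z_\pm}(N(\xi)-\nu(k))\,d\xi$. Both
$\omega^2z_\pm$ and $\omega^2Z$ belong to $H^1_D$. Using them in \eqref{eq:w2},
\[
\int N(w)\,v\cdot\nabla(\omega^2z_\pm)
=\int\bigl[(N(w)-\nu(k))z_\pm-Z\bigr]v\cdot\nabla(\omega^2).
\]
The bracket equals $E_k^\pm(u)$, so \eqref{eq:id} is \eqref{eq:w1} with
$\zeta=\omega^2z_\pm$.
\end{proof}

For $\ep\ge0$, call $(u,p)$ \emph{$\ep$-admissible} if $u:\Omega\to[0,1]$ is
measurable, $p\in p_b+H^1_D$, equation \eqref{eq:w2} holds, and
\begin{equation}
\label{eq:ent}
-\int E_k^\pm(u)\,v\cdot\nabla(\omega^2)
\le\ep\Lambda\bigl(\varphi(1)-\varphi(0)\bigr)^2\|\nabla\omega\|_2^2
\end{equation}
for all $k\in[0,1]$, both signs, and all $\omega$ satisfying \eqref{eq:om}. Weak
solutions are $\ep$-admissible. For $\ep=0$, \eqref{eq:ent} is an entropy
formulation of the saturation equation without capillarity and of its boundary
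condition.

\subsection{Streamlines}

By a \emph{flow} we mean a pair
$(p,v)\in W^{1,q}(\Omega)\times L^q(\Omega;\mathbb{R}^2)$ such that $p$ is not
constant, \eqref{eq:w2} holds, and
\begin{equation}
\label{eq:qr}
|\nabla p|^2+|v|^2\le Me,\qquad\text{where } e:=-v\cdot\nabla p.
\end{equation}
By Lemma~\ref{lem:mey} we can fix $q>2$ and $M$ so that $(h,-K\nabla h)$, and
$(p,v)$ for every admissible pair, are flows with uniformly bounded norms.

A flow has a stream function $\psi$, with $v=(\partial_2\psi,-\partial_1\psi)$.
Its local branches are of class $W^{1,q}$, hence continuous up to the boundary.
They differ by constants and are locally constant on $\Gamma_N$. The map
$F=-p+i\psi$ has Jacobian $e$, so \eqref{eq:qr} gives $F_{\bar z}=\mu F_z$ with
$|\mu|^2\le(M-2)/(M+2)$. The coefficient $\mu$ does not depend on the branch.
Extend it by zero and let $\chi$ be given by Lemma~\ref{lem:qc}. By the theorems
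of Koebe and Carath\'eodory, a conformal map of $\chi(\Omega)$ onto a domain
$\Omega'$ bounded by disjoint circles extends to a homeomorphism of the closures.
We carry all functions over to $\Omega'$ without changing their names. There $F$
is locally holomorphic and $p$ is harmonic.

The \emph{critical points} are the zeros of $\nabla p$ in $\Omega'$, that is, the
points where $F$ is not locally injective. They are isolated. A
\emph{streamline} is a maximal curve avoiding them on which $\psi$ is locally
constant. It is oriented by decreasing $p$, and in $\Omega'$ it is a trajectory
of $-\nabla p$. A \emph{transversal} $\Sigma$ is a small open arc of a level
curve of $p$ without critical points, parametrized by $s=\psi$. A streamline
meets $\Sigma$ at most once. The streamlines through $\Sigma$ fill an open set
$O_\Sigma$, on which $t=-p+{\rm const}$ and $s$ are coordinates. In the original
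variables, for $\zeta\in H^1(\Omega)$,
\begin{equation}
\label{eq:coord}
dt\,ds=e\,dx,\qquad v\cdot\nabla\zeta=e\,\partial_t\zeta,\qquad
|\nabla\zeta|^2\le Me\left(|\partial_t\zeta|^2+|\partial_s\zeta|^2\right).
\end{equation}
We fix countably many transversals such that every noncritical point lies
strictly upstream of one of them.

\begin{lemma}
\label{lem:str}
Let $(p,v)$ be a flow. For almost every $x$, the streamline through $x$ has an
upstream end $X^-(x)\in\Gamma_D$ and a downstream end $X^+(x)\in\Gamma_D$. If $b$
is bounded, measurable and constant on streamlines, and
$\zeta\in H^1(\Omega)\cap C(\overline\Omega)$, then
\begin{equation}
\label{eq:str}
\int b\,v\cdot\nabla\zeta
=\int b\,\frac{\zeta(X^+)-\zeta(X^-)}{p(X^-)-p(X^+)}\,e.
\end{equation}
If $(p,v')$ is another flow and $v'$ is parallel to $v$ almost everywhere, then
the two flows have the same maps $X^\pm$ almost everywhere.
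\end{lemma}

\begin{proof}
Fix a transversal $\Sigma$ and work in $\Omega'$. The lengths of the streamlines
through $\Sigma$, integrated in $s$, give $\int_{O_\Sigma}|\nabla p|<\infty$.
Almost every streamline thus has two ends, each of which is a critical point or
a boundary point. Only countably many streamlines end at critical points. Only
countably many end on $\Gamma_N$, since the continuations of $\psi$ from $\Sigma$
take countably many values there. This proves the first claim.

Let $O_j$ be the open sets of our countable family. The sets
$O_j\setminus\bigcup_{i<j}O_i$ are unions of streamlines and partition $\Omega$
up to a null set. On each of them use \eqref{eq:coord}. For almost every $s$, the
function $\zeta(\cdot,s)$ is absolutely continuous on an interval of length
$p(X^-)-p(X^+)$. Hence both sides of \eqref{eq:str}, restricted to this set,
equal $\int b\,[\zeta(X^+)-\zeta(X^-)]\,ds$.

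If $v'$ is parallel to $v$, its stream function $\psi'$ satisfies
$\partial_t\psi'=0$. So $\psi'$ is locally constant on the streamlines of $v$.
All but countably many of these miss the critical points of $v'$, and the last
claim follows.
\end{proof}

The map $X^-$ need not be continuous, and $v\cdot n$ need not be a function on
$\Gamma_D$. The next lemma takes the place of a description of the inflow boundary.

\begin{lemma}
\label{lem:tube}
Let $(p,v)$ be a flow. For almost every $x$ and every neighbourhood $V$ of
$X^-(x)$, there are a Jordan domain $T\subset\Omega$ containing $x$, a branch of
$\psi$ on $\overline T$, and numbers $s_1<\psi(x)<s_2$ and $r_0<p(x)$, such that
\[
\overline T\cap\partial\Omega\subset V,\qquad
\partial T\cap\Omega\subset\{\psi=s_1\}\cup\{\psi=s_2\}\cup\{p=r_0\}.
\]
\end{lemma}

\begin{proof}
We work in $\Omega'$. Let $\Sigma\subset\{p=r_0\}$ be one of our transversals,
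and let $S$ be the set of $s$ whose streamline has an upstream end on
$\Gamma_D$. For $s\in S$, let $\gamma_s(r)$ be the point of this streamline where
$p=r$. Extend $\gamma_s$ by a constant after it reaches the boundary. Then
$\gamma_s$ belongs to the separable space $C([r_0,\max p];\mathbb{R}^2)$.

A set of real numbers has only countably many points that are isolated on one
side. Apply this to $\{s\in S:\gamma_s\in\mathcal O\}$, with $\mathcal O$ in a
countable base. We find that, for all but countably many $s\in S$, there are
$s_1<s<s_2$ in $S$, arbitrarily close to $s$, with $\gamma_{s_1}$ and
$\gamma_{s_2}$ arbitrarily close to $\gamma_s$ in the uniform norm. It suffices
to treat a point $x$ strictly upstream of $\Sigma$ on such a curve $\gamma_s$.

We may take for $V$ a small disc centred at $X^-=X^-(x)$, so that $V\cap\Omega'$
is a Jordan domain. Choose $r_1\in(p(x),p(X^-))$ with $\gamma_s(r)\in V$ for all
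$r\ge r_1$. For $s_1,s_2$ close to $s$, the coordinate rectangle
\[
T_1=\{r_0\le p\le r_1,\ s_1\le\psi\le s_2\}
\]
is contained in $O_\Sigma$, and its side $p=r_1$ lies in $V$. We can also arrange
that the tails $\gamma_{s_i}([r_1,\max p])$ lie in $V$, and that $p>r_1$ on the
short boundary arc, possibly a point, between their ends.

The side, the two tails and the arc form a Jordan curve, which bounds a domain
$T_0\subset V\cap\Omega'$. By the minimum principle, $p>r_1$ in $T_0$. Hence
$\overline T_0$ meets $T_1$ exactly along that side. The interior $T$ of
$\overline T_0\cup T_1$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:comp}
Let $(p_n,v_n)$ be flows converging weakly in $W^{1,q}\times L^q$ to $(p,v)$,
with $p$ not constant, and put $e_n=-v_n\cdot\nabla p_n$.
\begin{enumerate}
\item[(i)] If $\zeta_n\rightharpoonup\zeta$ in $W^{1,q}$, then
$v_n\cdot\nabla\zeta_n\rightharpoonup v\cdot\nabla\zeta$ in $L^{q/2}$.
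\item[(ii)] The pair $(p,v)$ is a flow.
\item[(iii)] If $A_n\subset\Omega$ are measurable and $\int_{A_n}e_n\to0$, then
$|A_n|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The products in (i) are bounded in $L^{q/2}$ and equal $\dv(\zeta_nv_n)$, and
$\zeta_n\to\zeta$ uniformly. This gives (i). Then \eqref{eq:qr} passes to the
limit by lower semicontinuity, which gives (ii).

For (iii), let $\chi_n$ be the maps of Lemma~\ref{lem:qc} for these flows. It is
enough to argue along subsequences, so we may assume
$\chi_n^{\pm1}\to\chi_\infty^{\pm1}$ locally uniformly. The harmonic functions
$\tilde p_n=p_n\circ\chi_n^{-1}$ converge locally uniformly to the nonconstant
function $\tilde p=p\circ\chi_\infty^{-1}$. Let $Z\subset\Omega$ be compact, with
$\nabla\tilde p\neq0$ on $\chi_\infty(Z)$. For large $n$,
\[
c_Z\,|\chi_n(A_n\cap Z)|\le\int_{\chi_n(A_n)}|\nabla\tilde p_n|^2=\int_{A_n}e_n\to0.
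\]
The Jacobians of $\chi_n^{-1}$ are locally equi-integrable, so
$|A_n\cap Z|\to0$. Finally, $|\Omega\setminus Z|$ can be made arbitrarily small.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{The Vanishing Capillarity Limit}
\label{sec:lim}

Let $X_h^\pm$ be the ends of the streamlines of the single-phase flow
$(h,-K\nabla h)$, and define
\[
u_*=u_b\circ X_h^-.
\]
Neither $h$ nor $u_*$ depends on $\varphi$, $g$ or $d$. By \eqref{eq:str} with
$b=d(u_*)$ and $b=g(u_*)$, the pair $(u_*,h)$ solves both differential equations
in \eqref{P} with $\ep=0$. It is also $0$-admissible. Indeed, take
$b=d(u_*)E_k^\pm(u_*)\ge0$ and $\zeta=\omega^2$ in \eqref{eq:str}. Then
$b\,\zeta(X_h^-)=0$ by \eqref{eq:om}, so the right-hand side is nonnegative.

\subsection{Convergence}

\begin{theorem}
\label{thm:main}
Assume (H1) and (H2). There is a function $\varrho$, depending only on $\Omega$,
$\Gamma_D$, $\Lambda$, $\varphi$, $g$ and $d$, with $\varrho(\ep)\to\varrho(0)=0$
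as $\ep\to0$, such that
\[
\|u-u_*\|_2+\|p-h\|_{H^1}\le\varrho(\ep)
\]
for every $\ep$-admissible pair, and in particular for every weak solution of
\eqref{P}. Thus $(u_*,h)$ is the only $0$-admissible pair.
\end{theorem}

The main step is the following compactness property of the saturation.

\begin{lemma}
\label{lem:key}
Let $\ep_n\to0$, and let $(u_n,p_n)$ be $\ep_n$-admissible for data
$(K_n,u_b^n,p_b^n)$ satisfying (H2). Suppose that $u_b^n\to u_b$ uniformly and
$(p_n,v_n)\rightharpoonup(p,v)$ in $W^{1,q}\times L^q$. Then $(p,v)$ is a flow
and $u_n\to u_b\circ X^-$ in $L^r(\Omega)$ for all $r<\infty$, where $X^-$ belongs
to $(p,v)$.
\end{lemma}

\begin{proof}
Since $p_n\to p$ uniformly, (H2) shows that $p$ is not constant. So $(p,v)$ is a
flow. Fix $\eta>0$ and a point $x$ as in Lemma~\ref{lem:tube}, and put
$m(x)=u_b(X^-(x))$. Choose $T$ as in that lemma, with $|u_b-m(x)|\le\eta/2$ on
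$\overline T\cap\partial\Omega$. Normalize the stream functions of $v_n$ on
$\overline T$ by $\psi_n(x)=\psi(x)$. Their local branches are bounded in
$W^{1,q}$, so $\psi_n\to\psi$ uniformly on $\overline T$.

Take $r'\in(r_0,p(x))$ and $\alpha\in C_c^1(s_1,s_2)$ with $\alpha(\psi(x))=1$.
Set
\[
\omega_n=\alpha(\psi_n)\,(p_n-r')^+\ \text{ on }\overline T,\qquad
\omega_n=0\ \text{ elsewhere}.
\]
For large $n$ this function vanishes near the closure of $\partial T\cap\Omega$.
Hence $\omega_n\in H^1(\Omega)\cap C(\overline\Omega)$, and
$\|\nabla\omega_n\|_2$ is bounded. Since $v_n\cdot\nabla\psi_n=0$,
\[
-v_n\cdot\nabla(\omega_n^2)=2\alpha(\psi_n)^2(p_n-r')^+e_n\,1_T\ge c_x\,e_n1_{B_x}
\]
for large $n$, where the disc $B_x$ around $x$ and the number $c_x>0$ do not
depend on $n$.

For large $n$, condition \eqref{eq:om} holds for $u_b^n$ with $k=m(x)\pm\eta$ and
the corresponding sign. If $k\in[0,1]$, then \eqref{eq:ent} gives
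$\int_{B_x}E_k^\pm(u_n)\,e_n\to0$. The function $E_k^\pm$ has a positive lower
bound on $\{\pm(u-k)\ge\eta\}$. If $k\notin[0,1]$, no value of $u_n$ lies in this
set. By Lemma~\ref{lem:comp}(iii),
\begin{equation}
\label{eq:loc}
\bigl|B_x\cap\{|u_n-m(x)|>2\eta\}\bigr|\to0.
\end{equation}

Countably many discs $B_x$ cover almost all of $\Omega$. Therefore
$\limsup_{n,l\to\infty}\|u_n-u_l\|_1\le4\eta|\Omega|$. As $\eta$ is arbitrary,
$u_n$ converges to some $u$ in $L^1$, hence in every $L^r$ with $r<\infty$. By
\eqref{eq:loc}, $|u-m(x)|\le2\eta$ almost everywhere in $B_x$. If $x$ is also a
Lebesgue point of $u$, this gives $u(x)=m(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varrho(\ep)$ be the supremum of the left-hand side over all data satisfying
(H2) and all $\ep$-admissible pairs. Take $\ep_n\ge0$ tending to zero, data
$(K_n,u_b^n,p_b^n)$, and $\ep_n$-admissible pairs $(u_n,p_n)$. Let $(u_*^n,h_n)$
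be the corresponding single-phase pairs. It suffices to show that the error
tends to zero along a subsequence.

We may assume the convergences in Lemma~\ref{lem:key}, and also
$\zeta_n:=p_n-h_n\rightharpoonup\zeta$ in $W^{1,q}$. Then
$u_n\to u=u_b\circ X^-$, which is constant on the streamlines of $(p,v)$. By the
equation for $h_n$ and Lemma~\ref{lem:comp}(i),
\[
\int K_n\nabla\zeta_n\cdot\nabla\zeta_n
=\int K_n\nabla p_n\cdot\nabla\zeta_n
=-\int\frac{v_n\cdot\nabla\zeta_n}{d(u_n)}
\longrightarrow-\int\frac{v\cdot\nabla\zeta}{d(u)}.
\]
The last integral is zero by \eqref{eq:str}, because $\zeta=0$ on $\Gamma_D$.
Hence $p_n-h_n\to0$ in $H^1$.

Now apply Lemma~\ref{lem:key} to a subsequence of the $0$-admissible pairs
$(u_*^n,h_n)$. Their flows converge to a flow $(p,v')$, and $u_*^n\to u'$, where
$u'$ is $u_b$ composed with the upstream map of $(p,v')$. The fields
$-K_n\nabla p_n$ and $-K_n\nabla h_n$ have the same weak limit, so
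$v/d(u)=v'/d(u')$. By the last part of Lemma~\ref{lem:str}, $u=u'$. Thus
$\|u_n-u_*^n\|_2\to0$.
\end{proof}

The proof also justifies upscaling of the permeability in the viscous limit,
with no relation between $\ep$ and the scale of the heterogeneities.

\begin{corollary}
Let $K_n$ satisfy (H2) and $H$-converge to $K$ in the sense of \cite{MT}. Let
$(u_n,p_n)$ be weak solutions for $K_n$ and $\ep_n\to0$, with fixed boundary data.
Then $u_n\to u_*$ in $L^2$ and $p_n\rightharpoonup h$ in $H^1$, where $(u_*,h)$
is computed from $K$.
\end{corollary}

\begin{proof}
We have $h_n\rightharpoonup h$ and $K_n\nabla h_n\rightharpoonup K\nabla h$. In
the preceding proof, therefore, $p=h$ and $v=-d(u)K\nabla h$.
Lemma~\ref{lem:str} gives $X^-=X_h^-$.
\end{proof}

\subsection{Rate of Convergence}
\label{sec:rate}

For constant well data the argument can be made quantitative. We cut the
reservoir into rectangles along the streamlines of the solution itself, and show
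that little energy is dissipated away from the outflow boundary.

\begin{theorem}
\label{thm:rate}
Assume (H1)--(H3). For $0<\ep\le1/2$, every weak solution satisfies
\[
\|p-h\|_{H^1}\le C\sqrt{\ep\log(1/\ep)},
\]
where $C$ depends only on $\Omega$, $\Gamma_D$, $\Lambda$, $\varphi$, $g$, $d$
and the numbers $U_i,P_i$. If $\Omega=\{1<|x|<2\}$, $\Gamma_D=\partial\Omega$,
$K=I$, and $d(u_b)$ takes different values on the two circles, then there are
solutions with $\|p-h\|_{H^1}\ge c\sqrt\ep$.
\end{theorem}

\begin{proof}
\emph{Step 1: rectangles.} Consider the flow $(p,v)$ in $\Omega'$. On each
boundary circle either $p$ or $\psi$ is constant, so $F$ extends by reflection.
By the argument principle, the number of zeros of $F'$ in $\overline{\Omega'}$,
with multiplicity, is bounded in terms of the number of circles. So is the number
of streamlines ending at these zeros. Remove these streamlines, and one more
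issuing from each circle from which any issues.

Each remaining streamline joins two circles of $\Gamma_D$ and meets them
transversally. Their upstream ends form a bounded number of open arcs. Hence
$\Omega$ is, up to a null set, the disjoint union of a bounded number of
coordinate rectangles
\[
\mathcal R_j=\{0<t<L_j,\ 0<s<S_j\}.
\]
Each $L_j$ is a positive difference of two of the $P_i$, and
$\sum L_jS_j=\int e\le C$. Thus $L_j,S_j\le C$. On $\mathcal R_j$ put
\[
\tau=L_j-t,\qquad\sigma=\min(s,S_j-s),\qquad z=w-w_j,
\]
where $w_j=\varphi(k_j)$ is the constant value of $w$ on the side $t=0$.

Let $\ell=\sqrt\ep$. For $i=1,2$, let $\alpha_i$ be $0$ on $[0,i\ell]$, $1$ on
$[(i+1)\ell,\infty)$, and linear in between. The cut-off functions below are
Lipschitz in $(t,s)$ on each rectangle, and have one constant value wherever
$\sigma\le\ell$. Extended by that value, they belong to
$H^1(\Omega)\cap C(\overline\Omega)$.

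\emph{Step 2: inside a rectangle.} For $\lambda\in\{\ell,2\ell\}$, let
$\omega=\alpha_1(\sigma)\theta(\tau)$ on $\mathcal R_j$ and $\omega=0$ elsewhere,
where
\[
\theta(\tau)=\sqrt{\min(\tau,\lambda)+\ep}-\sqrt\ep.
\]
Then $\theta^2\le\lambda$ and $\theta(\lambda)^2\ge\lambda/9$. For $\tau<\lambda$,
\[
(\theta^2)'=1-\sqrt{\frac{\ep}{\tau+\ep}},\qquad
(\theta')^2=\frac1{4(\tau+\ep)}.
\]
Add the two identities \eqref{eq:id} with $k=k_j$. By (H3),
$E_{k_j}(u)\ge cz^2$. The term containing $\alpha_1'$ is at most
$C\ep\lambda/\ell\le C\ep$. Using \eqref{eq:coord}, we obtain
\[
c\ep\|\nabla(\omega z)\|_2^2+\iint_{\tau<\lambda}\alpha_1(\sigma)^2z^2
\left[c-c\sqrt{\frac{\ep}{\tau+\ep}}-\frac{C\ep}{\tau+\ep}\right]dt\,ds\le C\ep.
\]
The bracket is bounded, and exceeds $c/2$ outside a strip $\tau\le C\ep$. This
strip and the corners $\{\tau<\lambda,\ \sigma<2\ell\}$ have area $O(\ep)$. Also,
$\omega=\theta(\lambda)$ where $\tau>\lambda$ and $\sigma>2\ell$. Taking first
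$\lambda=2\ell$ and then $\lambda=\ell$, we conclude that
\begin{equation}
\label{eq:in}
\iint_{\tau<2\ell}z^2\,dt\,ds\le C\ep,\qquad
\ep\int_{\{\tau>\ell,\ \sigma>2\ell\}}|\nabla w|^2\,dx\le C\sqrt\ep.
\end{equation}

\emph{Step 3: between the rectangles.} Now let $\omega=1-\alpha_2(\sigma)$ on all
rectangles. Then
\[
v\cdot\nabla\omega=0,\qquad \int\omega^2e+\ep\|\nabla\omega\|_2^2\le C\sqrt\ep.
\]
By (H3) there is a Lipschitz function $\Xi$ with values in $\varphi([0,1])$ and
$\Xi(P_i)=\varphi(U_i)$. Put $\hat w=\Xi(p)$. Then $w-\hat w\in H^1_D$ and
$|\nabla\hat w|^2+|v\cdot\nabla\hat w|\le Ce$. Test \eqref{eq:w1} with
$\omega^2(w-\hat w)$ and \eqref{eq:w2} with
$\omega^2(\mathcal N(w)-\mathcal N(\hat w))$. This gives
\[
\ep\int K\nabla w\cdot\nabla\bigl(\omega^2(w-\hat w)\bigr)
=\int\omega^2\bigl(N(\hat w)-N(w)\bigr)v\cdot\nabla\hat w\le C\sqrt\ep.
\]
By Young's inequality, $\ep\int\omega^2|\nabla w|^2\le C\sqrt\ep$. Together with
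\eqref{eq:in},
\begin{equation}
\label{eq:diss}
\ep\int_{D}|\nabla w|^2\le C\sqrt\ep,\qquad
D=\{\sigma\le2\ell\}\cup\{\tau\ge\ell\}.
\end{equation}

\emph{Step 4: the pressure.} Let $\zeta=p-h$, and write $1/d(u)=R(w)$. The function
$\kappa=\alpha_1(\sigma)(1-\alpha_1(\tau))$ equals $1$ outside $D$, vanishes for
$\tau\ge2\ell$, and satisfies $\ep\|\nabla\kappa\|_2^2\le C\sqrt\ep$. With
$\xi=(1-\kappa)\zeta$,
\[
\int K\nabla\zeta\cdot\nabla\zeta
=-\int R(w)\,v\cdot\nabla(\kappa\zeta)-\int R(w)\,v\cdot\nabla\xi.
\]
Since $\kappa\zeta1_{\mathcal R_j}\in H^1_D$, we may replace $R(w)$ by
$R(w)-R(w_j)$ on $\mathcal R_j$ in the first integral. Its modulus is then at most
\[
C\sum_j\iint_{\tau<2\ell}|z|\left(|\partial_t\zeta|+\frac{|\zeta|}{\ell}\right)dt\,ds
\le C\sqrt\ep\,\|\nabla\zeta\|_2.
\]
Here we used \eqref{eq:in}, Poincar\'e's inequality in $\tau$ (recall that
$\zeta=0$ at $\tau=0$), and
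$\iint|\partial_t\zeta|^2\,dt\,ds\le M\|\nabla\zeta\|_2^2$.

For the second integral, put $B=R'/N'$, which is of class $C^1$. By
\eqref{eq:w2} and \eqref{eq:w1},
\begin{align*}
\int R(w)\,v\cdot\nabla\xi&=-\int B(w)\xi\,v\cdot\nabla N(w)
=\int N(w)\,v\cdot\nabla(B(w)\xi)\\
&=\ep\int K\nabla w\cdot\nabla(B(w)\xi).
\end{align*}
By \eqref{eq:diss}, its modulus is at most
\[
C\ep\int_D|\nabla w|\bigl(|\zeta||\nabla w|+|\zeta||\nabla\kappa|+|\nabla\zeta|\bigr)
\le C\sqrt\ep\left(\|\zeta\|_\infty+\|\nabla\zeta\|_2\right).
\]
Lemmas~\ref{lem:mey} and \ref{lem:bw}, with $\delta=\ep$, now give
\[
\|\zeta\|_{H^1}^2\le C\sqrt{\ep\log(1/\ep)}\,\|\zeta\|_{H^1}+C\ep^{3/2},
\]
and the upper bound follows.

\emph{Step 5: the lower bound.} On the annulus, the fixed point argument of
Lemma~\ref{lem:ex} can be carried out among radial functions. In the variable
$\log|x|$, the quantities $h'$, $V=-d(u)p'$ and $\ep w'-VN(w)$ are constant.
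Integration shows that $c\le|V|\le C$ and that the last constant is bounded. So
$|w'|\le C/\ep$, and $u$ stays close to its boundary values on an interval of
length $c\ep$ at each end. The values of $p'=-V/d(u)$ on these two intervals
differ by a fixed amount. Since $h'$ is constant,
$\|\nabla(p-h)\|_2^2\ge c\ep$.
\end{proof}

\subsection{A Counterexample in Three Dimensions}

In the generality of Theorem~\ref{thm:main}, the restriction to the plane cannot
be removed.

\begin{theorem}
\label{thm:3d}
Let $\Omega=(0,1)^2\times(0,3)$, let $\Gamma_D$ consist of the faces $x_3=0$ and
$x_3=3$, and let $\varphi(u)=u$, $d(u)=1+u$, $g(u)=2u^2$. There are smooth
$u_b,p_b$ and a bounded, measurable, symmetric, uniformly elliptic $K$ with the
following property. For no sequence of weak solutions with $\ep_n\to0$ does $u_n$
converge in $L^1$ while $p_n\to h$ in $L^2$.
\end{theorem}

\begin{proof}
Write $x=(y,x_3)$. Take $\vartheta_0$ and $\beta$ from Lemma~\ref{lem:mix}, with
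$t=x_3$ and $\beta=0$ for $x_3\notin[1,2)$. Put
\[
u_b=\vartheta_0(y),\qquad p_b=-x_3,\qquad
K=\begin{pmatrix}I+\beta\otimes\beta&\beta\\ \beta^T&1\end{pmatrix}.
\]
Then $h=-x_3$ and $-K\nabla h=(\beta,1)$. Suppose that $u_n\to u$ and $p_n\to h$.
Then $v_n\rightharpoonup d(u)(\beta,1)$ in $L^2$, and $\ep_n\nabla w_n\to0$ by
Lemma~\ref{lem:ex}. Passing to the limit in \eqref{eq:w1} and \eqref{eq:w2}, we
see that both $u$ and $u^2$ solve
$\partial_3\vartheta+\dv_y(\beta\vartheta)=0$ with no lateral flux.

Next pass to the limit in \eqref{eq:ent} with $\omega=\alpha(y)(1-x_3)^+$, where
$\alpha$ is smooth and supported in $\{\pm(\vartheta_0-k)\le0\}$. We obtain
$E_k^\pm(u)\alpha^2=0$ for $x_3<1$. Hence $u=\vartheta_0$ for $x_3<1$.

By uniqueness for Lipschitz fields, $u$ is the solution in Lemma~\ref{lem:mix}
for $1<x_3<2$. By weak continuity in $x_3$, $u=\int\vartheta_0\,dy$ for $x_3>2$.
But $\int u^2\,dy$ does not depend on $x_3$. So
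$\int\vartheta_0^2\,dy=(\int\vartheta_0\,dy)^2$, which is impossible because
$\vartheta_0$ is not constant.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Optimal Placement of Wells}
\label{sec:wells}

Let $\Omega_0\subset\mathbb{R}^2$ be a bounded connected Lipschitz domain, with
$K$ as in (H2). On $\Gamma_0=\partial\Omega_0$ we prescribe $u=U_0\in[0,1]$ and
$p=P_0=0$. Fix the number $m$ of wells and their radius. A \emph{design}
$a=(x_i,U_i,P_i)_{i=1}^m$ specifies their centres, saturations $U_i\in[0,1]$ and
pressures. We require that the closed discs around the $x_i$ be disjoint and
contained in $\Omega_0$, and that some $P_i$ be nonzero. Let $\mathcal A$ be a
nonempty compact set of designs.

For $a\in\mathcal A$, let $\Omega_a$ be $\Omega_0$ without the discs, and let
$\Gamma_i$ be the boundary of the $i$th disc. A \emph{state} for $a$ is any weak
solution of \eqref{P} on $\Omega_a$ with $(u,p)=(U_i,P_i)$ on $\Gamma_i$,
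$0\le i\le m$. The rates of the $j$th well are
\[
Q_j=\int_{\Omega_a}v\cdot\nabla\zeta_j,\qquad
Q_j^o=\int_{\Omega_a}\bigl(\nu(u)v-\ep K\nabla w\bigr)\cdot\nabla\zeta_j,
\]
where $\zeta_j$ is smooth and equals $\delta_{ij}$ on $\Gamma_i$. In
\eqref{eq:cf} we take $U,P\in L^2(\Omega_0)$, norms over $\Omega_a$, and $\Psi$
continuous.

To describe the limit problem, let $h$ be the single-phase pressure on
$\Omega_a$. Let $\Omega_{ij}$ be the union of its streamlines from $\Gamma_i$ to
$\Gamma_j$, so that $u_*=U_i$ on $\Omega_{ij}$. The single-phase flux from
$\Gamma_i$ to $\Gamma_j$ is
\[
\Phi_{ij}=\frac1{P_i-P_j}\int_{\Omega_{ij}}K\nabla h\cdot\nabla h
\quad\text{if }P_i>P_j,\qquad\Phi_{ij}=0\quad\text{otherwise}.
\]
Define $J_0(a)$ by \eqref{eq:cf}, with $(u,p)=(u_*,h)$ and
\begin{equation}
\label{eq:rates}
Q_j=\sum_{i=0}^m\bigl(d(U_i)\Phi_{ij}-d(U_j)\Phi_{ji}\bigr),\quad
Q_j^o=\sum_{i=0}^m\bigl(g(U_i)\Phi_{ij}-g(U_j)\Phi_{ji}\bigr).
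\end{equation}

\begin{theorem}
\label{thm:wells}
Assume (H1). For each $\ep>0$, the functional $J$ attains its minimum over all
$a\in\mathcal A$ and all states for $a$. The function $J_0$ is continuous on
$\mathcal A$, and
\[
\delta(\ep):=\sup\bigl\{|J(u,p,a)-J_0(a)|:\ a\in\mathcal A,\
(u,p)\text{ a state for }a\bigr\}\to0
\]
as $\ep\to0$. Consequently, every limit point of optimal designs minimizes $J_0$.
Conversely, a minimizer of $J_0$ is optimal up to $2\delta(\ep)$, whichever state
is realized.
\end{theorem}

\begin{proof}
Fix $a_0\in\mathcal A$. For $a$ near $a_0$ there is a diffeomorphism
$\Theta_a:\Omega_{a_0}\to\Omega_a$ that is a translation near each well and the
identity near $\Gamma_0$, and that tends to the identity in $C^1$ as $a\to a_0$.
It transforms \eqref{P} and the single-phase problem into the same problems on
$\Omega_{a_0}$, with permeability
\[
K_a=(\det D\Theta_a)\,D\Theta_a^{-1}\,(K\circ\Theta_a)\,D\Theta_a^{-T}.
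\]
Hypothesis (H2) holds with a single $\Lambda$ for all $a$ near $a_0$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:ex}, the quantities $\|u-u_*\|_2$,
$\|p-h\|_{H^1}$ and $\ep\|\nabla w\|_2$ tend to zero uniformly over these designs
and their states. Hence the rates converge uniformly to
\[
-\int_{\Omega_a}d(u_*)K\nabla h\cdot\nabla\zeta_j
\quad\text{and}\quad
-\int_{\Omega_a}g(u_*)K\nabla h\cdot\nabla\zeta_j.
\]
By \eqref{eq:str}, these are the expressions \eqref{eq:rates}. The rates are
bounded, and finitely many such neighbourhoods cover $\mathcal A$. So
$\delta(\ep)\to0$.

Now fix $\ep>0$, let $a_n\to a_0$, and take states for $a_n$, transported to
$\Omega_{a_0}$. Then $K_{a_n}\to K$ in measure. Along a subsequence, $w_n$ and
$p_n$ converge weakly in $H^1$, and $u_n$ converges in $L^2$. We can pass to the
limit in \eqref{eq:w1}, \eqref{eq:w2} and the rates. The limit is a state for
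$a_0$, and the values of $J$ converge to its cost.

Applied to a minimizing sequence, this proves existence. It also shows that
$\limsup|J_0(a_n)-J_0(a_0)|\le2\delta(\ep)$ for every $\ep$, so $J_0$ is
continuous. The last two assertions follow from
$|\min J-\min J_0|\le\delta(\ep)$.
\end{proof}

To evaluate $J_0$ one solves a single linear elliptic equation and traces its
streamlines. The fluids enter only through the values $g(U_i)$ and $d(U_i)$. If
$\Psi$ does not involve the rates, the minimizers of $J_0$ do not depend on
$\varphi$, $g$ and $d$ at all.

%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}
\label{sec:con}

Under (H1) and (H2), neither fingers nor capillary mixing zones survive in a
steady planar flow as the capillarity vanishes, whatever the mobility ratio and
however rough the rock. The choice of well sites at high pressure then becomes a
problem of linear potential theory. Our results concern flows driven from the
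boundary, with one set of mobility and capillary curves and without gravity or
distributed sources. We have not determined the rate of convergence of the
saturation, nor whether the logarithm in Theorem~\ref{thm:rate} is needed. The
case of a smooth permeability in three dimensions is also not settled here.

%%%%%%%%%%%%%%%%%%%%%%

\end{document}
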